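\documentclass[aps,prd,preprint,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}^2}
\newcommand{\neff}{n_{\rm eff}}

\begin{document}

\title{Broadening of Zero Modes by Local Disorder:\\ A Genus Threshold for Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Haar-rotated perturbation broadens $\nu$ zero modes into the $\nu\times\nu$ Gaussian unitary ensemble (GUE). We ask when a local random potential does the same. We study Dirac operators on closed surfaces of genus $g$, with any smooth metric and ${\rm U}(1)$ gauge field and only topological zero modes, for weak disorder in the white-noise limit. Although the zero modes are delocalised, GUE level spacings are impossible for $g<(\nu-1)(\nu-2)/2$, even after an average over gauge fields and metrics. Conversely, for every $g\geq5\nu^2\lceil\log_2\nu\rceil$ we construct a metric and a gauge field whose broadening is exactly that of the GUE. The threshold genus is thus $\nu^2$ up to a logarithmic factor. On the sphere and the torus, at most two zero modes can broaden universally. We also show that the broadened spectrum has at most $2\nu+g-1$ effective degrees of freedom, and that the kurtosis of its density is at least $2+\nu/(2\nu+g-1)$. For $\nu\to\infty$ with $g=o(\nu^2)$ the first bound is asymptotically sharp, and the excess over $2$ in the second is sharp up to a factor of two.
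\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory usually describes a spectrum only when many levels are involved. Topological zero modes are an exception. At small lattice spacing, the $\nu$ would-be zero modes of the Hermitian Wilson Dirac operator follow a Gaussian ensemble of finite size $\nu$~\cite{DSV,ADSV}. Kieburg, Mielke and Splittorff~\cite{KMS} traced this to a central limit theorem for the operator
\begin{equation}\label{model}
\hat K=\hat A+\alpha\hat S ,
\end{equation}
where $\hat A$ has $\nu$ zero modes and $\alpha$ is small. They treat all ten symmetry classes, and non-Hermitian perturbations were added in~\cite{KMRS}. Their proof takes the zero modes to be Haar distributed in the eigenbasis of $\hat S$. This assumption stands in for the physical requirement that the zero modes be delocalised in that basis, and they ask how far it can be relaxed.

For a disorder potential the eigenbasis of $\hat S$ is the position basis. Here topological zero modes are delocalised, but they also solve a differential equation. This leads to our question: \emph{which Dirac operators have zero modes that a local potential broadens into the GUE?} We study it on closed surfaces, where the deciding quantity turns out to be the genus. The smallest genus on which $\nu$ zero modes can broaden universally lies between $(\nu-1)(\nu-2)/2$ and $5\nu^2\lceil\log_2\nu\rceil$.

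One special case has a long history. In a uniform magnetic field the zero modes form the lowest Landau level. Its density of states in a white-noise potential in the plane was found by Wegner~\cite{Wegner,BGI}, and it is not a semicircle. The correlated Gaussian matrix behind it is reviewed in~\cite{Huck}. The degeneracy of the level is known to survive non-uniform fields and higher genus~\cite{AC,IengoLi}, but we know of no result on how closely its broadening can then approach the GUE. Random matrix behaviour at large genus has been established for the number variance of twisted Laplacians and Dirac operators on random hyperbolic surfaces~\cite{MM}. That work concerns excited levels and has no disorder potential.

Our question is equivalent to one about projective $2$-designs~\cite{Scott}: the zero modes map the surface to a curve in projective space, and this curve must carry a design. The lower bounds combine a rank argument of Welch type~\cite{Welch,DHC} with the classical count of quadrics through a curve, cf.~\cite{BE}. A relative is the non-existence of designs made of Gaussian states~\cite{BKT}. Small designs made of isolated points are obtained from Sidon sets~\cite{BH,JM,ABPR}, and we borrow this idea. Our main task is to put a design on a smooth curve of small genus in such a way that the coordinates are \emph{all} the zero modes of a Dirac operator.

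In Section~\ref{sec:scales} we define the model and state the results. Section~\ref{sec:prep} reduces the broadening to a single covariance tensor. The lower bounds are derived in Section~\ref{sec:lower}, together with an extension to non-Abelian gauge fields, and the constructions follow in Section~\ref{sec:constr}. We turn to the sphere and the torus in Section~\ref{sec:appl} and conclude in Section~\ref{sec:concl}.

\section{Estimates of Scales}\label{sec:scales}

Let $\Sigma$ be a closed, connected, oriented surface of genus $g$. We equip it with a smooth metric whose area form $\omega$ has total mass one, a spin structure, and a smooth ${\rm U}(1)$ gauge field of flux $\nu\geq2$. The Dirac operator $\hat A$ has index $\nu$. We call these data a \emph{background of type $(\nu,g)$} if $\hat A$ has exactly $\nu$ zero modes. They then all have positive chirality, hence one component. We collect an orthonormal basis of them in the vector
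\begin{equation}
v(x)=(\psi_1(x),\dots,\psi_\nu(x))^T\in\C^\nu ,
\end{equation}
which is defined up to a phase at each point.

To define the disorder, cut $\Sigma$ into $N$ cells $\Delta_l$ of area $1/N$ whose largest diameter tends to zero. The operator $\hat S$ multiplies by $s_l$ on $\Delta_l$, where the $s_l$ are i.i.d.\ with a fixed bounded law of mean zero and variance one. We let $N\to\infty$ at fixed background, with $\alpha>0$ and $\alpha\sqrt N\to0$. The inverse participation ratios $\sum_l(\int_{\Delta_l}|\psi_j|^2\omega)^2$ are $O(1/N)$, so the zero modes are fully delocalised.

In units of $\alpha/\sqrt N$, the former zero eigenvalues converge to those of the Gaussian matrix
\begin{equation}\label{W}
W=\int_\Sigma \xi(x)\,v(x)v(x)^\dagger\,\omega ,
\end{equation}
where $\xi$ is real white noise; see Lemma~\ref{lem:limit}. The mean of the potential becomes the standard normal variable $\zeta=\int\xi\,\omega$. For a Haar-rotated perturbation with the same eigenvalues $s_l$, the result of~\cite{KMS} reads
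\begin{equation}\label{univ}
W=G+\zeta\one ,
\end{equation}
where $G$ is independent of $\zeta$ and has the GUE density proportional to $\exp(-\Tr G^2/2)$.

A count suggests when \eqref{univ} can hold. The covariance of $W$ is built from the products $\psi_i\psi_j$, which are holomorphic. Their number $m$ and the dimension $n$ of the space in which they lie are
\begin{equation}
m=\frac{\nu(\nu+1)}2,\qquad n=2\nu+g-1 .
\end{equation}
The GUE needs independent products, hence $n\geq m$. The following theorem shows that this count gives the right scale.

\begin{theorem}\label{thm:exact}
Let $\nu\geq2$.

(a) Suppose that the differences of the ordered eigenvalues of $W$ have the same joint law as those of $\sigma G$ for some $\sigma>0$. Then
\begin{equation}
g\geq\frac{(\nu-1)(\nu-2)}2\qquad\text{and}\qquad(\nu,g)\neq(3,1).
\end{equation}
This remains true for a random background of type $(\nu,g)$ that is independent of the disorder.

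(b) If $g\geq5\nu^2\lceil\log_2\nu\rceil$, or if $\nu=2$ and $g$ is arbitrary, there is a background of type $(\nu,g)$ for which \eqref{univ} holds exactly.
\end{theorem}

We measure the deviation from \eqref{univ} by two spectral quantities,
\begin{equation}
\neff=\frac{2\,(\E\Tr W^2)^2}{\Var(\Tr W^2)},\qquad
\kappa=\frac{\nu\,\E\Tr W^4}{(\E\Tr W^2)^2}.
\end{equation}
The first is the number of degrees of freedom of a $\chi^2$ variable with the same relative variance as $\Tr W^2$. The second is the kurtosis of the mean level density. The law \eqref{univ} has $\neff=m$ and $\kappa=2+\nu/m$, and the semicircle has kurtosis $2$.

\begin{theorem}\label{thm:moments}
Let $\nu\geq2$ and $g\geq0$.

(a) Every background of type $(\nu,g)$ satisfies
\begin{equation}\label{lowerb}
\neff\leq\min(n,m),\qquad \kappa\geq2+\frac{\nu}{\min(n,m)} .
\end{equation}
So does every random background of this type that is independent of the disorder and has $\E\Tr W^4<\infty$.

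(b) Each of the following inequalities holds for some background of type $(\nu,g)$:
\begin{equation}\label{upperb}
\frac1{\neff}<\frac1n+\frac{2}{\nu(\nu-1)},\qquad
\kappa<2+\frac{2\nu}{n}+\frac{2}{\nu-1}.
\end{equation}
\end{theorem}

\section{Preparations}\label{sec:prep}

\subsection{Conditions on the Operators}

We use the standard complex description of the Dirac operator~\cite{Hitchin}. The metric makes $\Sigma$ a Riemann surface. Positive spinors are sections of a Hermitian holomorphic line bundle $L$ of degree $\nu+g-1$, and $\hat A=\sqrt2(\bar\partial_L+\bar\partial_L^\dagger)$. The zero modes of the two chiralities are given by $H^0(L)$ and $H^1(L)$. Hence the background has type $(\nu,g)$ exactly when
\begin{equation}\label{type}
\dim H^0(L)=\nu,\qquad H^1(L)=0 .
\end{equation}

Conversely, take a compact Riemann surface with a line bundle obeying \eqref{type}, any positive area form of mass one, and any Hermitian metric on $L$. These define a background. Its gauge field is the Chern connection of $L$ tensored with the inverse of a spin bundle.

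\subsection{Limit of the Broadened Zero Eigenvalues}

\begin{lemma}\label{lem:limit}
The $\nu$ eigenvalues of $\hat K$ closest to zero, multiplied by $\sqrt N/\alpha$, converge in law to the eigenvalues of $W$. This holds jointly with $N^{-1/2}\sum_ls_l\to\zeta$.
\end{lemma}

\begin{proof}
Let $P_0$ project onto $\ker\hat A$, and put $P_1=\one-P_0$ and $V=\alpha\hat S$. The finite-rank operator $Z=\hat A^{-1}P_1VP_0-P_0VP_1\hat A^{-1}$ is anti-Hermitian and has norm $O(\alpha)$. It satisfies $[Z,\hat A]=-P_0VP_1-P_1VP_0$, so that
\[
e^{Z}\hat Ke^{-Z}=\hat A+P_0VP_0+P_1VP_1+O(\alpha^2)
\]
in operator norm. Since zero is an isolated eigenvalue of $\hat A$, the eigenvalues in question are those of $P_0VP_0$ up to $O(\alpha^2)=o(\alpha/\sqrt N)$.

The transpose of the rescaled matrix $\sqrt NP_0\hat SP_0$ is $\sqrt N\sum_ls_l\int_{\Delta_l}vv^\dagger\omega$. Its summands are independent, centred and $O(N^{-1/2})$. Their covariances, including those with $N^{-1/2}s_l$, add up to Riemann sums for the covariances of $(W,\zeta)$. Lindeberg's theorem completes the proof.
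\end{proof}

\subsection{The Covariance Tensor}

Let $F$ exchange the factors of $\C^\nu\otimes\C^\nu$. Then $\Pi=(\one+F)/2$ projects onto the symmetric tensors $\Sym$, a space of dimension $m$. For $z\in\C^\nu$ we write
\begin{equation}
[z]=zz^\dagger\otimes zz^\dagger=(z\otimes z)(z\otimes z)^\dagger .
\end{equation}
The law of $W$ is determined by
\begin{equation}\label{T}
T=\E[W\otimes W]=\int_\Sigma[v(x)]\,\omega .
\end{equation}
This is a positive semidefinite operator supported on $\Sym$.

The GUE has $\E[G\otimes G]=F$. Moreover $\E\zeta^2=1$ and $\E[\zeta W]=\int vv^\dagger\omega=\one$. Thus $W-\zeta\one$ is always independent of $\zeta$, and it has covariance $T-\one$. We conclude that
\begin{equation}\label{design}
\text{the law \eqref{univ} holds if and only if }\ T=2\Pi .
\end{equation}
Up to normalisation, this says that the vectors $v(x)$ form a weighted projective $2$-design.

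A tensor $c$ lies in $\ker T$ exactly when $\sum\bar c_{ij}\psi_i\psi_j$ vanishes identically. The rank of $T$ is therefore the dimension of the span of the products $\psi_i\psi_j$ in $H^0(L^2)$. The degree of $L^2$ is $2\nu+2g-2>2g-2$, so the Riemann--Roch theorem gives $\dim H^0(L^2)=n$. Hence
\begin{equation}\label{rank}
\operatorname{rank}T\leq\min(n,m).
\end{equation}

For the moments, write $W=\sum_a\eta_aW_a$ with independent standard normal $\eta_a$, so that $T=\sum_aW_a\otimes W_a$. Because $TF=T$, the matrix $M=\E W^2$ equals the partial trace $\Tr_2T$. For the same reason $\sum_{a,b}\Tr W_aW_bW_aW_b=\Tr T^2F=\Tr T^2$. Wick's theorem now gives
\begin{equation}
\E\Tr W^2=\Tr T,\qquad \Var(\Tr W^2)=2\Tr T^2,\qquad \E\Tr W^4=2\Tr M^2+\Tr T^2 .
\end{equation}
Denoting the traceless part of a matrix by the subscript $\circ$, we obtain
\begin{equation}\label{moments}
\frac1{\neff}=\frac{\Tr T^2}{(\Tr T)^2},\qquad
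\kappa=2+\nu\,\frac{\Tr T^2+2\Tr M_\circ^2}{(\Tr T)^2}.
\end{equation}

\section{Lower Bounds on the Genus}\label{sec:lower}

\subsection{From Level Spacings to the Covariance}

Theorem~\ref{thm:exact}(a) assumes something only about eigenvalues. We first show that this already constrains the matrix.

\begin{lemma}\label{lem:iso}
Let $W$ be Hermitian and, conditionally on a random background, centred Gaussian with covariance tensor $T$. Suppose that the differences of its ordered eigenvalues are distributed as those of $\sigma G$. Then almost surely there is a Hermitian matrix $B$ with
\begin{equation}\label{isoT}
T=\sigma^2F+B\otimes\one+\one\otimes B .
\end{equation}
\end{lemma}

\begin{proof}
Put $k=\nu^2-1$. The variable $\Tr W_\circ^2=\nu^{-1}\sum_{i<j}(\lambda_i-\lambda_j)^2$ has the law $\sigma^2\chi^2_k$. Let $c_1,\dots,c_k$ be the eigenvalues of the conditional covariance of $W_\circ$, viewed as a vector in the Euclidean space of traceless Hermitian matrices. Then
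\[
\E\sum_ac_a=k\sigma^2,\qquad 2\,\E\sum_ac_a^2\leq\Var(\Tr W_\circ^2)=2k\sigma^4 .
\]
Therefore $\E\sum_a(c_a-\sigma^2)^2\leq0$. So for almost every background, $W_\circ$ has the law of $\sigma G_\circ$ and the covariance $\sigma^2(F-\one/\nu)$. Expanding $\E[W\otimes W]$ with $W=W_\circ+\nu^{-1}(\Tr W)\one$ gives \eqref{isoT}.
\end{proof}

Let $b_i$ and $e_i$ be the eigenvalues and eigenvectors of $B$. For $i\neq j$, the operator \eqref{isoT} has the eigenvalues $b_i+b_j\pm\sigma^2$ on $e_i\otimes e_j\pm e_j\otimes e_i$. The tensor \eqref{T} annihilates antisymmetric tensors, so $b_i+b_j=\sigma^2$ for all $i\neq j$. For $\nu\geq3$ this forces $B=\sigma^2\one/2$, that is,
\begin{equation}\label{forced}
T=2\sigma^2\Pi .
\end{equation}
Now \eqref{rank} gives $m\leq n$, which is the inequality $g\geq(\nu-1)(\nu-2)/2$. For $\nu=2$ there is nothing to prove.

\subsection{Three Zero Modes on the Torus}

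For $(\nu,g)=(3,1)$ we have $m=n$, and the rank gives no obstruction. Here $L$ has degree three, so $v$ embeds $\Sigma$ as a smooth plane cubic $\sum C_{ijk}z_iz_jz_k=0$, with $C$ symmetric. Put $(C_z)_{jk}=\sum_iC_{ijk}z_i$ and
\begin{equation}
\varphi(z)=|z|^2\|C_z\|^2-2|C_zz|^2 ,
\end{equation}
where all norms are Euclidean.

Let $z$ be a unit vector on the cubic, and use an orthonormal basis that starts with $z$. Then $(C_z)_{11}=0$, and hence
\begin{equation}\label{phi}
\varphi(z)=\sum_{j,k\geq2}|(C_z)_{jk}|^2\geq0 .
\end{equation}
Suppose that \eqref{forced} holds. Then $M=\int|v|^2vv^\dagger\omega=4\sigma^2\one$, and
\[
\int\varphi(v)\,\omega=4\sigma^2\|C\|^2-2\cdot2\sigma^2\|C\|^2=0 .
\]
So $\varphi$ vanishes on the whole cubic. By \eqref{phi}, the $3\times3$ matrix $C_z$ then has a vanishing $2\times2$ block, and $\det C_z=0$ on the whole cubic. But $\det C_z$ is a multiple of the Hessian, which vanishes on a smooth cubic only at its nine flexes. This contradiction completes the proof of Theorem~\ref{thm:exact}(a).

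\subsection{Bounds on the Moments}

By \eqref{rank} and the Cauchy--Schwarz inequality, $\Tr T^2\geq(\Tr T)^2/\min(n,m)$. Inserted in \eqref{moments}, this gives \eqref{lowerb}.

For a random background, we apply these bounds conditionally and then average. The variance of $\Tr W^2$ is at least the mean of its conditional variance, and $\E(\Tr T)^2\geq(\E\Tr T)^2$. Both inequalities in \eqref{lowerb} therefore persist, which proves Theorem~\ref{thm:moments}(a).

\subsection{Non-Abelian Gauge Fields}

A fixed number of colours does not change the order of the obstruction. Consider a ${\rm U}(r)$ gauge field with $\nu\geq2$ zero modes, all of positive chirality. They are the holomorphic sections of a bundle $\mathcal V$ of rank $r$. Let $\Psi(x):H^0(\mathcal V)\to\mathcal V_x$ be the evaluation map. We allow disorder of any colour structure,
\[
W=\sum_a\int\xi_a\,\Psi^\dagger\Gamma_a\Psi\,\omega ,
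\]
with finitely many independent white noises $\xi_a$ and continuous Hermitian matrix fields $\Gamma_a(x)$.

\begin{proposition}
If the differences of the ordered eigenvalues of this $W$ are distributed as those of $\sigma G$ for some $\sigma>0$, then $\nu\leq4r+1+2r\sqrt g$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:iso} applies. For each pair $i<j$, at least one of the numbers $b_i+b_j\pm\sigma^2$ is non-zero. Thus $\operatorname{rank}T\geq\nu(\nu-1)/2$.

Let $\mathcal U\subset\mathcal V$ be the subsheaf generated by the zero modes. It is a bundle of some rank $s\leq r$, and Riemann--Roch gives $\deg\mathcal U\leq\nu+s(g-1)$. The tensor $T=\sum_a\int(\Psi^\dagger\Gamma_a\Psi)^{\otimes2}\omega$ annihilates the kernel of the product map $H^0(\mathcal V)^{\otimes2}\to H^0(\mathcal U\otimes\mathcal U)$.

A globally generated bundle has at most rank plus degree independent sections, because it contains a trivial subsheaf of full rank whose quotient has length equal to the degree. Therefore
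\[
\tfrac12\nu(\nu-1)\leq\operatorname{rank}T\leq s^2+2s\deg\mathcal U\leq2r\nu+2r^2g ,
\]
and the claim follows.
\end{proof}

\section{Construction of Backgrounds}\label{sec:constr}

\subsection{From Rational Curves to Dirac Operators}

It is easy to pass a curve through a given design. In general, however, its line bundle has further sections, and these would be further zero modes. We avoid them by growing the curve in steps that leave the cohomology unchanged. The smoothing of reducible curves used below is a classical technique; see for instance~\cite{HH}.

We identify non-zero vectors with points of $\PP^{\nu-1}$ and start from the set $X=\{e_1,\dots,e_\nu\}$ of coordinate points. Let $\gamma:\PP^1\to\PP^{\nu-1}$ be given by $\nu$ binary forms of degree $\delta\geq1$ without a common zero. Suppose that its image contains $\delta+1$ distinct points of $X$. Replacing $X$ by $X\cup\gamma(\PP^1)$ is then called a \emph{step of degree $\delta$}. For example, adding the line through two points of $X$ is a step of degree one, even if this line is already contained in $X$.

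\begin{proposition}\label{prop:real}
Let $X$ arise from steps of total degree $d$, and let it contain a point with no vanishing coordinate. Put $g=d+1-\nu$.

(i) Let $R\neq0$ be a finite non-negative combination of operators $[z]$ with $z\in X$. Then there are backgrounds of type $(\nu,g)$ for which $T/\Tr T$ is arbitrarily close to $R/\Tr R$.

(ii) Suppose that $B=0$ is the only Hermitian operator on $\Sym$ with
\begin{equation}\label{dual}
\Tr B\leq0\qquad\text{and}\qquad\Tr B[z]\geq0\quad\text{for all }z\in X .
\end{equation}
Then there is a background of type $(\nu,g)$ with $T=2\Pi$.
\end{proposition}

\begin{proof}
\emph{A nodal curve.} Along with $X$ we build a nodal curve $Y$ and a line bundle $L$ on it with $H^1(L)=0$. We also build a basis $f_1,\dots,f_\nu$ of $H^0(L)$, without common zeros, such that $f=(f_1,\dots,f_\nu)$ maps $Y$ onto $X$. Initially $Y$ consists of $\nu$ disjoint spheres, $L$ is trivial, and $f_j$ is the indicator function of the $j$-th sphere.

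For a step $\gamma$, choose $t_0,\dots,t_\delta\in\PP^1$ whose images are distinct points of $X$, and choose $y_i\in Y$ with the same images. We may assume that the $y_i$ are smooth points. Indeed, the two branches at a node can be separated and joined through a new sphere carrying the trivial bundle. This changes neither $H^0(L)$ nor the Euler characteristic of $L$, and the whole new sphere has the same image as the node.

Now attach a copy of $\PP^1$ with the bundle $\mathcal O(\delta)$ by identifying $t_i$ with $y_i$. We identify the fibres so that the vectors $\gamma(t_i)$ and $f(y_i)$ agree. Restriction to the old curve gives the exact sequence
\[
0\to\mathcal O_{\PP^1}(-1)\to L_{\rm new}\to L_{\rm old}\to0 .
\]
Since $\mathcal O_{\PP^1}(-1)$ has no cohomology, $H^0$ and $H^1$ are unchanged. The unique extension of $f$ to the new component is $\gamma$.

The final curve $Y$ is connected. To see this, note that a section is determined by its values on the initial spheres. So $f_j$ vanishes outside the connected component of the $j$-th sphere. The point with no vanishing coordinate puts all initial spheres in one component, and any other component would consist of common zeros. Riemann--Roch now shows that $Y$ has arithmetic genus $d+1-\nu=g$.

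\emph{Smoothing.} A connected nodal curve is the central fibre of a proper flat family over a disc whose other fibres are smooth and connected~\cite[Ch.~XI]{ACG}. Write $L$ as the bundle of a divisor supported at smooth points of $Y$. After shrinking the disc, these points extend to sections of the family, and so $L$ extends too.

Because $H^1(L)=0$, Grauert's semicontinuity and base change theorem~\cite[Thm.~I.8.5]{BHPV} shows that \eqref{type} holds on all nearby fibres, and that the $f_j$ extend to a basis on them. By compactness the extensions have no common zeros. We obtain Riemann surfaces $\Sigma_k$ of genus $g$, bundles obeying \eqref{type}, and maps $f^{(k)}:\Sigma_k\to\PP^{\nu-1}$ such that
\begin{equation}\label{approx}
\text{every point of $X$ is a limit of points of $f^{(k)}(\Sigma_k)$.}
\end{equation}

\emph{Choice of metrics.} On one of these surfaces put $P=ff^\dagger/|f|^2$. Let $\mu_1$ and $\mu_2$ be smooth positive area forms with $\int P\mu_1=\one$. Set
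\[
\varrho=\mu_2/\mu_1,\qquad c=\int\mu_1/\varrho,\qquad\omega=\mu_1/(c\varrho),
\]
and choose the metric on $L$ for which $\sum_j|f_j|^2=c\varrho$. Then $\omega$ has mass one and the $f_j$ are orthonormal. They are therefore the zero modes $\psi_j$ of a background, and
\begin{equation}\label{Tmu}
T=c\int P\otimes P\,\mu_2 .
\end{equation}

\emph{Proof of (i).} Since $e_j\in X$, we can use \eqref{approx} to choose $\mu_1$ on $\Sigma_k$ such that $J=\int P\mu_1$ tends to $\one$. Replace $f$ by $J^{-1/2}f$ and multiply $\mu_1$ by $|J^{-1/2}f|^2/|f|^2$. This achieves $\int P\mu_1=\one$ and preserves \eqref{approx}. Now let $\mu_2$ concentrate, with the appropriate weights, near points whose images approach those occurring in $R$. The claim follows from \eqref{Tmu}.

\emph{Proof of (ii).} For large $k$, the hypothesis also holds with $f^{(k)}(\Sigma_k)$ in place of $X$. Otherwise normalised solutions of \eqref{dual} would, by \eqref{approx}, accumulate at a non-zero solution for $X$. Fix such a $k$.

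The operators $\int P\otimes P\,\mu$, with $\mu$ a smooth positive area form, make up a convex cone. Its closure contains $[z]$ for all $z\in f^{(k)}(\Sigma_k)$. If $\Pi$ were not in this cone, a separating hyperplane would give a non-zero solution of \eqref{dual}. So there is a form $\mu$ with $\int P\otimes P\,\mu=\Pi/m$. Taking traces gives $\int P\mu=\one/\nu$ and $\int\mu=1$.

It remains to adjust the width. We need a smooth real function $\chi$ with
\[
|\chi|<1,\qquad\int\chi P\,\mu=0,\qquad\int\chi^2\mu=1/\nu .
\]
Take smooth functions $\chi_j$ with $|\chi_j|\leq0.9$ and $\int\chi_j^2\mu\geq0.7$ that tend weakly to zero in $L^2(\mu)$, for example smoothed chequerboards of shrinking mesh. Their orthogonal projections onto the span of the real and imaginary parts of the entries of $P$ tend to zero uniformly. For large $j$ we subtract this projection and scale down, which gives $\chi$ because $1/\nu\leq1/2$.

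Finally put $\mu_1=\nu(1+\chi)\mu$ and $\mu_2=\mu$. Then $\int P\mu_1=\one$ and $c=\nu^2(1+1/\nu)=2m$. By \eqref{Tmu}, $T=2\Pi$.
\end{proof}

\subsection{Exact GUE Broadening}

We need integers $0=a_1<\dots<a_\nu$ that form a Sidon set, meaning that the sums $a_i+a_j$ with $i\leq j$ are distinct. Take a prime $p$ with $\nu\leq p\leq2\nu-2$. By Singer's theorem~\cite{Singer} there are $p+1$ residues modulo $p^2+p+1$ whose non-zero differences are distinct. Their cyclic gaps average less than $p+1$. Hence some $\nu$ consecutive residues span less than $(\nu-1)(p+1)$, and they give a Sidon set with
\begin{equation}
a_\nu<2\nu^2 .
\end{equation}
Define the monomial curve $\gamma(t)=\sum_jt^{a_j}e_j$.

\begin{lemma}\label{lem:sidon}
If $X$ contains $\gamma(\PP^1)$ and all lines through two coordinate points, then $B=0$ is the only solution of \eqref{dual}.
\end{lemma}

\begin{proof}
For $i\leq j$, let $\pi_{ij}$ project onto $e_i\otimes e_j+e_j\otimes e_i$. By the Sidon property, the average of $[\gamma(t)]$ over the circle $|t|=\rho$ is
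\[
\Lambda(\rho)=\sum_i\rho^{4a_i}\pi_{ii}+2\sum_{i<j}\rho^{2a_i+2a_j}\pi_{ij}.
\]
The average of $[e_i+e^{{\rm i}\theta}e_j]$ over $\theta$ is $\Lambda_{ij}=\pi_{ii}+\pi_{jj}+2\pi_{ij}$. Consequently
\begin{equation}\label{decomp}
2\Pi=\Lambda(\rho)+\sum_{i<j}(1-\rho^{2a_i+2a_j})\Lambda_{ij}+\sum_ic_i(\rho)[e_i],
\end{equation}
where $c_i(\rho)=2-\rho^{4a_i}-\sum_{j\neq i}(1-\rho^{2a_i+2a_j})$. Since $c_i(1)=1$, all coefficients in \eqref{decomp} are positive for $\rho$ in some interval $(\rho_0,1)$.

Let $B$ solve \eqref{dual}, and pair it with \eqref{decomp}. The left side is at most zero and every term on the right is non-negative. So $\Tr B[\gamma(t)]$ vanishes on the annulus $\rho_0<|t|<1$. This function is a polynomial in $t$ and $\bar t$. By the Sidon property its coefficients are the individual matrix entries of $B$, up to non-zero factors. Hence $B=0$.
\end{proof}

We reach $\gamma$ by the halving scheme familiar from the fast Fourier transform. For an interval of indices $I=\{k,\dots,l\}$ put
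\[
\gamma_I(t)=\sum_{j\in I}t^{a_j-a_k}e_j,\qquad\delta_I=a_l-a_k .
\]
If $I$ has one element, $\gamma_I$ is a coordinate point. Otherwise split $I$ into two halves $I'$ and $I''$, and suppose that $X$ already contains their curves.

The point $\gamma_I(t)$ lies on the line through $\gamma_{I'}(t)$ and $\gamma_{I''}(t)$. We add these lines for $t=1,\dots,\delta_I-1$. Together with $\gamma_I(0)=e_k$ and $\gamma_I(\infty)=e_l$, the set $X$ then contains $\delta_I+1$ distinct points of $\gamma_I$. So $\gamma_I$ can be added in a step of degree $\delta_I$, and the total degree spent on $I$ is $2\delta_I-1$.

The recursion has $\lceil\log_2\nu\rceil$ levels, and on each level the $\delta_I$ sum to at most $a_\nu$. After adding the coordinate lines we have
\[
d\leq2a_\nu\lceil\log_2\nu\rceil+\tfrac12\nu(\nu-1)\leq5\nu^2\lceil\log_2\nu\rceil .
\]
Further lines raise $d$ to any larger value, and $\gamma(1)$ has no vanishing coordinate. Lemma~\ref{lem:sidon}, Proposition~\ref{prop:real}(ii) and \eqref{design} now prove Theorem~\ref{thm:exact}(b) for $g\geq5\nu^2\lceil\log_2\nu\rceil$.

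For $\nu=2$ we take $(a_1,a_2)=(0,1)$. Then $\gamma$ is the coordinate line, so every $d\geq1$, and thus every $g\geq0$, is allowed.

\subsection{Nearly Optimal Moments in Every Genus}

For Theorem~\ref{thm:moments}(b) we use lines only. As in Kac's random walk on the rotation group, we keep an orthonormal basis $u_1,\dots,u_\nu$ in $X$ and rotate two of its vectors at a time. We start from the coordinate basis.

In each step we pick two basis vectors $u$ and $w$, add the line through them, and replace them by $u_\pm=(u\pm w)/\sqrt2$. The line also contains $z_\pm=(u\pm{\rm i}w)/\sqrt2$. Consider the orthonormal tensors
\[
s=\frac{u\otimes u+w\otimes w}{\sqrt2},\qquad a=\frac{u\otimes u-w\otimes w}{\sqrt2},\qquad b=\frac{u\otimes w+w\otimes u}{\sqrt2}.
\]
Direct multiplication gives
\begin{equation}\label{three}
[u]+[w]=ss^\dagger+aa^\dagger,\quad[u_+]+[u_-]=ss^\dagger+bb^\dagger,\quad[z_+]+[z_-]=aa^\dagger+bb^\dagger .
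\end{equation}

Let $D_t=\sum_j[u_j]$ after $t$ steps, let $b_k$ be the tensor $b$ of the $k$-th step, and put
\begin{equation}
R_t=D_0+\sum_{k=1}^tb_kb_k^\dagger .
\end{equation}
By \eqref{three}, $2b_kb_k^\dagger=[z_{+,k}]+[z_{-,k}]+D_k-D_{k-1}$. The sum telescopes:
\[
2R_t=D_0+D_t+\sum_{k=1}^t\big([z_{+,k}]+[z_{-,k}]\big).
\]
So $R_t$ has the form required in Proposition~\ref{prop:real}(i), and $\Tr R_t=\nu+t$. Its partial trace is $M_t=\one+\frac12\sum_{k\leq t}Q_k$, where $Q_k=uu^\dagger+ww^\dagger$ for the pair used in step $k$.

The first $\nu-1$ steps make the curve connected. Put $y_1=e_1$, and in step $k$ use the pair $(y_k,e_{k+1})$ with $y_{k+1}=(y_k+e_{k+1})/\sqrt2$. Then $y_\nu$ has no vanishing coordinate. The tensors $b_k$ are orthogonal to each other and to the range of $D_0$, so
\begin{equation}\label{init1}
\Tr R_{\nu-1}^2=2\nu-1 .
\end{equation}
Moreover $\Tr Q_kQ_l=2^{k+1-l}$ for $k<l$, and hence $\Tr(\sum_kQ_k)^2\leq6(\nu-1)$. This gives
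\begin{equation}\label{init2}
2\Tr(M_{\nu-1})_\circ^2\leq3(\nu-1)-\frac{2(\nu-1)^2}{\nu}\leq2\nu-1 .
\end{equation}

In each later step we are free to choose among $\binom\nu2$ pairs. Their tensors $b$ form an orthonormal basis of the range of $\Pi-D_t$. The average of $bb^\dagger$ over the pairs is therefore at most $\Pi/\binom\nu2$, and the average of $Q_\circ$ is zero. On average over the pairs,
\begin{align}
\Tr R_{t+1}^2-\Tr R_t^2&\leq1+2(\nu+t)\Big/\binom\nu2,\label{inc1}\\
2\Tr(M_{t+1})_\circ^2-2\Tr(M_t)_\circ^2&=\tfrac12\Tr Q_\circ^2<1 .\label{inc2}
\end{align}

We stop after $d=\nu+g-1$ steps, when $\Tr R_d=n$. Note that $\sum_{t<d}2(\nu+t)<n^2$. If we always choose the pair that minimises $\Tr R^2$, then \eqref{init1} and \eqref{inc1} give
\[
\Tr R_d^2<n+n^2\Big/\binom\nu2 .
\]
If we instead minimise $\Tr R^2+2\Tr M_\circ^2$, then \eqref{init1}--\eqref{inc2} give
\[
\Tr R_d^2+2\Tr(M_d)_\circ^2<2n+n^2\Big/\binom\nu2 .
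\]
Both inequalities are strict, and the expressions \eqref{moments} are continuous in $T/\Tr T$. Proposition~\ref{prop:real}(i) therefore yields \eqref{upperb}, which completes the proof of Theorem~\ref{thm:moments}.

\section{Scaling and Application}\label{sec:appl}

Theorem~\ref{thm:moments} separates two scales as $\nu\to\infty$. The kurtosis can tend to the semicircle value $2$ if and only if $g/\nu\to\infty$. The level fluctuations need many more handles. For $g=o(\nu^2)$,
\begin{equation}
\sup\neff=(1+o(1))(2\nu+g),
\end{equation}
where the supremum is over all backgrounds of type $(\nu,g)$. Each handle thus supplies one degree of freedom, whereas \eqref{univ} has $m\approx\nu^2/2$ of them. For $g/\nu^2\to\infty$ the ratio $\sup\neff/m$ tends to one, so this approximate form of universality needs no logarithm.

For the two geometries most used in simulations, Theorem~\ref{thm:exact} gives a complete answer. On the sphere and on the torus, a background with $\nu\geq2$ and GUE level spacings exists if and only if $\nu=2$. The moments obey
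\begin{equation}
\begin{array}{lll}
\text{sphere:}\quad&\neff\leq2\nu-1,\quad&\kappa\geq2+\nu/(2\nu-1),\\
\text{torus:}&\neff\leq2\nu,&\kappa\geq5/2 .
\end{array}
\end{equation}
For $\nu=10$ on the torus, for example, $\neff\leq20$ and $\kappa\geq2.5$, while \eqref{univ} gives $\neff=55$ and $\kappa\approx2.18$.

The round sphere in a uniform field attains both bounds for every $\nu$. Indeed, rotation invariance and Schur's lemma make $M$ scalar, and they make $T$ a multiple of the projector onto the irreducible representation of dimension $2\nu-1$. The value $5/2$ is the kurtosis of Wegner's density~\cite{Wegner}. On the torus, no choice of field or metric, and no average over them, can go below it.

In~\cite{KMS}, broadened zero modes are identified through the scaling of their width. By Lemma~\ref{lem:limit}, the width under local disorder is still of order $\alpha/\sqrt N$. It is the shape of the spectrum that changes. A failed fit to the GUE density is therefore no evidence against a topological origin of the levels. Within our model the spectrum even carries information on the surface, since $g\geq\neff-2\nu+1$.

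\section{Conclusion}\label{sec:concl}

Delocalisation makes the broadening of zero modes Gaussian, but it does not make it the GUE. Under local disorder the products of pairs of zero modes must also be linearly independent, and on a surface this needs a genus of order $\nu^2$. We have shown that a logarithmic factor more suffices for the exact law of~\cite{KMS}, including its width.

We have not determined whether this logarithm is necessary. Our backgrounds are specially designed and lie close to nodal curves, and we make no claim about typical surfaces of large genus. The results concern the unitary class at first order in the disorder. They rely on holomorphy, so they leave open whether the zero modes of four-dimensional gauge fields meet a similar obstruction.

\end{document}
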